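\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\To}{\Rightarrow}

\begin{document}

\title{Stability and Heavy Traffic Limits for\\ Highest Response Ratio Next Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open networks of single server stations under the non-preemptive aging rule \emph{highest response ratio next} (HRRN). We prove that such a network is stable whenever every station has load less than one. The input may be any stationary ergodic stream with finite means, with arbitrary dependence between routes and job sizes; the network then drains on fluid scale and its content is tight. We also prove a heavy traffic limit for initially empty networks in which all stations are critical. For renewal input with i.i.d.\ jobs, finite second moments and non-degenerate covariance, the queue lengths converge to a semimartingale reflected Brownian motion. Both results remain true when the scheduler sees only calibrated estimates of the sizes, and FIFO networks of Kelly type are a special case.

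\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60F17, 60G57, 68M20

\medskip
\noindent{\bf Keywords:} highest response ratio next, aging, multiclass networks, stability, fluid limits, state space collapse
\end{abstract}

\section{Introduction}

Serving short jobs first keeps a queue short, but it may starve the long jobs. Aging counters this by raising the priority of a job while it waits. A classical aging rule is \emph{highest response ratio next} (HRRN) \cite{BH}, which serves the job with the largest ratio of waiting time to size. It is a version of Kleinrock's delay dependent priorities \cite{Kl} with a continuum of classes. Shadmi \cite{Sh} obtained fluid limits for a single queue under aging rules whose priority trajectories do not intersect, using the measure-valued Skorokhod map of \cite{ABKR}. He singled out HRRN as an important rule beyond that method, since its trajectories do intersect.

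In a network, starvation has a more serious effect. A job held back at one station deprives another station of work, and queues may grow without bound although every load is less than one. This happens under static priorities \cite{RS}, FIFO \cite{Br94}, LIFO \cite{Br21} and longest queue first \cite{BDW}. It also happens under shortest job first and shortest remaining processing time \cite{CK}. HRRN is a compromise between shortest job first and FIFO, both of which are on this list. We show that it is nevertheless stable in every subcritical network.

Few disciplines are known to have this property. Earliest due date \cite{Br01} and largest weighted delay first \cite{St} use the time since a job entered the network, and the policy of \cite{DS} uses the number of visits it has made. Weighted MaxWeight \cite{BDW} uses the traffic intensities. Head-of-the-line proportional processor sharing \cite{Br96b} uses class labels and splits the server. So does processor sharing split the server; it is stable for Poisson input, and for renewal input with mixed Erlang service times \cite[Proposition 9]{Br21}. HRRN needs only the size of a job and its waiting time at the current station, and it never interrupts a service.

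The closest earlier result is Bramson's theorem \cite{Br96a} that subcritical FIFO networks of Kelly type, in which all classes at a station have the same mean service time, are stable. Bramson \cite{Br98} and Williams \cite{Wi98b} proved a heavy traffic limit for these networks. Without the Kelly condition, a FIFO network need not have a Brownian model at all \cite{DW}. We allow the scheduler to use mean sizes in place of true sizes, and HRRN then reduces to FIFO in a network of Kelly type. Our results thus extend the stability theorem, and the heavy traffic theorem for an empty initial state, to arbitrary mean service times and to a continuum of priorities. The stability theorem also dispenses with Markovian routing and with all independence assumptions.

The reason for stability can be seen informally. On fluid scale, all jobs leaving a station at time $t$ have the same ratio $\theta(t)$. A departing job of size $\sigma$ therefore arrived at time $t-\sigma\theta(t)$, and the station multiplies the flow rate of such jobs by $J=1-\sigma\theta'(t)$. Summing $\log J\le-\sigma\theta'(t)$ over the departing jobs gives at most $-\theta'(t)$ per unit time, because the server works at rate one. Hence, over a busy period, a station cannot compress its flows on logarithmic average. This is an entropy argument, in the spirit of \cite{Br96a,Br96b}. We carry it out along the paths of individual jobs, so that we need neither a Skorokhod map nor uniqueness of fluid limits.

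The model and the results are in \S2, the proofs are in \S3, and \S4 gives examples.

\subsection*{Notation}
The Lebesgue measure of $A\subset\R$ is $|A|$. Finite measures on a Polish space carry the Prokhorov metric. Convergence in law is denoted by $\To$; for processes it refers to the $J_1$ topology. Probability spaces are complete, so that projections of measurable sets along Polish parameters are events. We write $h(x)=x-1-\log x\ge0$ for $x>0$.

\section{HRRN networks}
\subsection{Queueing model}

There are $d$ stations, each with one server of unit speed. A job is described by its \emph{itinerary}
\[
\omega=\big((j_1,\sigma_1,S_1),\dots,(j_L,\sigma_L,S_L)\big),\qquad L=L(\omega)\ge1 .
\]
Its $l$-th \emph{visit} is to station $j_l$, where it requires service $S_l>0$ and has \emph{declared size} $\sigma_l>0$. Stations may be revisited. The itineraries form a Polish space $\Omega$, and we put $|\omega|=L+\sum_l(\sigma_l+S_l)$.

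Whenever a server is free and its station is not empty, it selects a job that maximizes
\[
\frac{\text{time since the current visit began}}{\text{declared size of the current visit}}
\]
and serves it without interruption. Ties are broken by a fixed measurable rule. Ordinary HRRN is the case $\sigma_l=S_l$. Other constant speeds are covered by rescaling the sizes at each station, which does not change the order of service.

The $i$-th job enters at time $\tau_i$ with itinerary $\omega_i$. The input is \emph{stationary ergodic} if $(\tau_i,\omega_i)$ is a stationary ergodic marked point process on $\R$; its intensity is written $dt\,\nu(d\omega)$. The input is \emph{renewal} if it consists of finitely many independent renewal streams, where stream $g$ has rate $\alpha_g\in(0,\infty)$ and i.i.d.\ itineraries of law $P_g$, independent of its arrival times. In that case $\nu=\sum_g\alpha_gP_g$.

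\begin{assumption}\label{ass}
We have $\kappa:=\int|\omega|\,d\nu<\infty$. For every $l$ and every non-negative Borel function $\varphi$ of $(j_i,\sigma_i)_{i\le l}$,
\begin{equation}\label{eq:cal}
\int_{\{L\ge l\}}S_l\,\varphi\,d\nu=\int_{\{L\ge l\}}\sigma_l\,\varphi\,d\nu .
\end{equation}
\end{assumption}

The calibration condition \eqref{eq:cal} says that a declared size is the conditional mean of the true size. It holds trivially for ordinary HRRN. The load of station $j$ is
\[
\rho_j=\int\sum_{l:j_l=j}S_l\,d\nu=\int\sum_{l:j_l=j}\sigma_l\,d\nu .
\]

A state consists of finitely many jobs with their remaining itineraries, waiting times and service status. Initial states are arbitrary and need not be related to $\nu$. The \emph{content} $Z(t)$ is the number of unfinished visits plus the unfinished work, summed over all jobs in the network at time $t$ and including their future visits. It dominates all queue lengths and workloads.

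\subsection{Main results}

\begin{theorem}\label{thm:stab}
Let the input be stationary ergodic, let Assumption \ref{ass} hold, and let $\rho_j<1$ for all $j$. There are a constant $T_0$ and a finite random variable $Z^*$ such that, almost surely:
\begin{enumerate}
\item $Z(nT_0)/n\to0$ as $n\to\infty$, uniformly over initial states with $Z(0)\le n$;
\item for every $u>0$, if the network is started at time $-u$ with $Z(-u)\le u/(2T_0)$, then $Z(0)\le Z^*$.
\end{enumerate}
In particular, from any fixed initial state, $\PP(Z(t)>z)\le\PP(Z^*>z)$ for all $z$ and all $t\ge2T_0Z(0)$.
\end{theorem}

For renewal input, let $X(t)$ be the state together with the residual interarrival times. Let $|X(t)|$ be $Z(t)$ plus the sum of these residuals.

\begin{corollary}\label{cor}
Let the input be renewal, with interarrival laws that are spread out and have unbounded support. Let Assumption \ref{ass} hold and let $\rho_j<1$ for all $j$. Then, for some $T$,
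\begin{equation}\label{eq:drift}
\lim_{|x|\to\infty}|x|^{-1}\,\E_x\big|X(T|x|)\big|=0,
\end{equation}
and the mean time to empty the whole network from $x$ is at most $C(1+|x|)$. For Poisson input, the state of the network converges in total variation to a unique stationary law.
\end{corollary}

Condition \eqref{eq:drift} is Dai's criterion for positive Harris recurrence \cite{Dai}.

For the heavy traffic limit, fix a renewal input with $\rho_j=1$ for all $j$, and a vector $\beta\in\R^d$. The $n$-th network starts empty, and its server $j$ has speed $1+\beta_j/n$. Let $c_g^2$ be the squared coefficient of variation of the interarrival times of stream $g$. Put $Y_j(\omega)=\sum_{l:j_l=j}S_l$ and define
\begin{gather*}
\Gamma=\sum_g\alpha_g\big(\mathrm{Cov}_g(Y)+c_g^2\,\E_gY\,(\E_gY)^{\top}\big),\qquad
M_{ij}=\int\sum_{l\le k}\sigma_l\sigma_k\ind{j_l=j,\ j_k=i}\,d\nu,\\
\nu_j(A)=\int\sum_{l:j_l=j}\sigma_l\ind{\sigma_l\in A}\,d\nu .
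\end{gather*}
Thus $\nu_j$ is the size-biased law of the declared sizes at station $j$.

Let $\xi_j^n(t)$ be the measure with an atom of mass $1/n$ at the declared size of each job at station $j$ at time $n^2t$. Fix $\eps_0\in(0,1]$ with $\nu_j(\eps_0,\infty)>0$ for all $j$. Let $n\theta^n_j(t)$ be the maximum, over the same jobs, of the time since the visit began divided by $\sigma\vee\eps_0$. It is zero if the station is empty.

\begin{theorem}\label{thm:ht}
In this setting, suppose that Assumption \ref{ass} holds, that $\int|\omega|^2d\nu$ and all $c_g$ are finite, and that $\Gamma$ is non-singular. Then $M$ is invertible and
\[
(\theta^n_j,\xi^n_j)_{j\le d}\To(\theta_j,\theta_j\nu_j)_{j\le d},
\]
where $\theta$ is the semimartingale reflected Brownian motion (SRBM) in $\R_+^d$ started at $0$, with drift $-M^{-1}\beta$, covariance $M^{-1}\Gamma M^{-\top}$ and reflection matrix $M^{-1}$. In particular, the scaled queue lengths converge to $\theta$.
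\end{theorem}

\section{Proofs}

Assumption \ref{ass} is in force throughout.

\subsection{Fluid measures}

Let $\II$ be $[0,T]$ or $(-\infty,T]$. We consider measures $\pi$ on tuples $(\omega,t_0,\dots,t_L)$ with $t_0\in\II$ and $t_0\le\dots\le t_L\le\infty$. Here $t_0$ is the entrance time and $t_l$ is the end of the $l$-th visit. Let $\Lambda_j\subset(0,\infty)\times(-\infty,\infty]^2$ be the support of $\int\sum_{l:j_l=j}\delta_{(\sigma_l,t_{l-1},t_l)}\,d\pi$. The \emph{busy sets} are
\[
B_j=\II\cap\bigcup_{(s,a,b)\in\Lambda_j}(a,b),\qquad B=\bigcup_jB_j .
\]
We call $\pi$, together with measurable functions $v_j\ge0$ on $\II$, a \emph{fluid measure} if the following hold.
\begin{itemize}
\item[(F1)] The marginal of $(\omega,t_0)$ is $\nu(d\omega)\,dt_0$.
\item[(F2)] If $(s,a,b),(s',a',b')\in\Lambda_j$ and $b<b'$, then $(b-a')/s'\le(b-a)/s$.
\item[(F3)] The measure $\int\sum_{l:j_l=j}S_l\delta_{t_l}\,d\pi$ has a density $r_j$ on $\R$. We have $r_j+v_j\le1$ a.e.\ on $\II$, with equality a.e.\ on $B_j$.
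\end{itemize}
The function $v_j$ accounts for service given to the initial jobs, about which nothing else is assumed. Put $V=\sum_j\int_\II v_j$. We write $\pi=\nu(d\omega)\pi_\omega$, where $t_0$ has Lebesgue distribution under $\pi_\omega$. Since $S_l>0$, (F1) and (F3) give $\pi(t_l\in A)=0$ for every Lebesgue null set $A\subset\R$.

Let $\Delta(u,n,T)$ be the distance between the measures
\[
\frac1n\sum_{u<\tau_i\le u+nT}|\omega_i|\,\delta_{((\tau_i-u)/n,\ \omega_i)}
\qquad\text{and}\qquad|\omega|\,dt\,\nu(d\omega)
\]
on $[0,T]\times\Omega$. A sequence of sample paths on $[0,nT]$, $n\to\infty$, with arbitrary initial states, is \emph{typical} if $\Delta(0,n,T)\to0$. Jobs present at time $0$ are \emph{old} and the others are \emph{new}.

\begin{lemma}\label{lem:limit}
Every typical sequence has a subsequence, and an associated fluid measure on $[0,T]$, with the following properties.
\begin{enumerate}
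\item The old jobs receive service $nV+o(n)$ during $[0,nT]$. The idle time of station $j$ in $[0,nt]$ is $nI_j(t)+o(n)$, where $I_j(t)=\int_0^t(1-r_j-v_j)$.
\item If $t\in[0,T]\setminus B$, then the new jobs contribute $o(n)$ to $Z(nt)$, and $\int_0^tr_j=\rho_jt$.
\item The new jobs contribute at most $\kappa|B|n+o(n)$ to $Z(nT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Switch off the input after time $nT$. Let $\pi^n$ give mass $1/n$ to the tuple of each new job, with times divided by $n$. Since $[0,\infty]$ is compact, the measures $|\omega|\pi^n$ are tight. Along a subsequence they converge to $|\omega|\pi$, where $\pi$ satisfies (F1). Tightness also shows that $|\omega_i|=o(n)$ uniformly over new jobs. The scaled cumulative amounts of service given at station $j$ to new and to old jobs are Lipschitz, so we may assume that they converge uniformly, to $\int_0^\cdot r_j$ and $\int_0^\cdot v_j$. Before scaling, the first differs by $o(n)$ from the work of the completed new visits. This gives part 1, and (F3) apart from the equality.

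Every point $(s,a,b)\in\Lambda_j$ is a limit of scaled visits of actual jobs. Hence station $j$ is eventually busy throughout any compact subinterval of $(a,b)$, which gives the equality. In (F2) we may assume $a'<b$. The visit approximating $(s,a,b)$ is selected at time $nb+o(n)$, when the one approximating $(s',a',b')$ is waiting. So (F2) is the limit of the HRRN rule.

If $t\notin B$, the closed set $\{t_0\le t\le t_L\}$ is $\pi$-null, because no $t_l$ has an atom at $t$. This gives part 2. The last point of $[0,T]\setminus B$ is at least $T-|B|$, and part 3 follows from part 2 at that point.
\end{proof}

\subsection{The Jacobian of a job}

Given a fluid measure, $\eps\ge0$ and $t\le T$, let
\[
\theta_j^\eps(t)=0\vee\sup\{(t-a)/s:\ (s,a,b)\in\Lambda_j,\ s\ge\eps,\ b>t\}.
\]
In this subsection we assume that $\theta_j^\eps$ is finite for all $\eps>0$, which is automatic if $\II=[0,T]$. For $\eps>0$ the function $\theta_j^\eps(t)-t/\eps$ is non-increasing, so $\theta_j^\eps$ has locally bounded variation.

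Fix $\eps>0$. We also allow $\eps=0$ if all $\theta_j^0$ are finite and of locally bounded variation. Write $\theta_j=\theta_j^\eps$, and call $\omega$ \emph{good} if all $\sigma_l\ge\eps$. For $\pi$-a.e.\ tuple and every $l\ge1$ with $t_l\le T$, the function $\theta_{j_l}$ is differentiable at $t_l$. Set
\[
J_l=1-\sigma_l\theta_{j_l}'(t_l),\qquad R_l=J_1\cdots J_l,\qquad R_0=1 .
\]

\begin{lemma}\label{lem:jac}
Almost everywhere on $\{t_l\le T\}$ we have $J_l\ge0$ and, if $\omega$ is good, $R_l>0$ and
\begin{equation}\label{eq:front}
t_{l-1}=t_l-\sigma_l\theta_{j_l}(t_l).
\end{equation}
For $\nu$-a.e.\ good $\omega$, every $0\le l\le L$ and every Borel set $A\subset(-\infty,T]$,
\begin{equation}\label{eq:jac}
\int\ind{t_l\in A}R_l^{-1}\,d\pi_\omega\le|A| .
\end{equation}
\end{lemma}

\begin{proof}
Let $(s,a,b)\in\Lambda_j$, with $\theta_j$ differentiable at $b<T$. If $s<\eps$, then $s\theta_j'(b)\le s/\eps\le1$. Let $s\ge\eps$. By definition, $t-s\theta_j(t)\le a$ for $t<b$, and by (F2), $b-s\theta_j(b)\ge a$. Hence $b-s\theta_j(b)=a$ and $1-s\theta_j'(b)\ge0$.

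For good $\omega$, put $\psi_i(t)=t-\sigma_i\theta_{j_i}(t)$ and $\Psi=\psi_1\circ\dots\circ\psi_l$. Let $D$ be the Borel set of points at which the chain rule applies to this composition. Then $\pi_\omega$-a.e.\ on $\{t_l\le T\}$ we have $t_l\in D$, $t_0=\Psi(t_l)$ and $R_l=\Psi'(t_l)$. If a function is differentiable at each point of a measurable set, the image of the set has outer measure at most the integral of the absolute derivative \cite{Va}. So, for Borel $A\subset D$, (F1) gives
\[
\pi_\omega(t_l\in A)\le|\Psi(A)|\le\int_A|\Psi'| .
\]
Thus the distribution of $t_l$ has a density bounded by $|\Psi'|$. This proves $R_l>0$ and \eqref{eq:jac}.
\end{proof}

\begin{lemma}\label{lem:cal}
On $\II$, the function $r_j$ is also the density of $\int\sum_{l:j_l=j}\sigma_l\delta_{t_l}\,d\pi$.
\end{lemma}

\begin{proof}
By (F1) and \eqref{eq:cal}, it suffices to show that $t_l\wedge T$ is a.e.\ a Borel function of $t_0$ and $(j_i,\sigma_i)_{i\le l}$. Fix $s$. By (F2), if $(s,a,b),(s,a',b')\in\Lambda_j$ and $a<a'$, then $b\le b'$. So the section $\{b:(s,a,b)\in\Lambda_j\}$ has more than one point for only countably many $a$. Its minimum is a Borel function of $(s,a)$, as $\Lambda_j$ is closed. Lemma \ref{lem:jac}, applied along a sequence $\eps\downarrow0$, shows that for $\nu$-a.e.\ $\omega$ the variable $t_{l-1}$ has no $\pi_\omega$-atoms below $T$. Hence $t_l$ is a.e.\ a Borel function of $(j_l,\sigma_l,t_{l-1})$ on $\{t_{l-1}<T\}$. Elsewhere $t_l\wedge T=T$. The claim follows by induction on $l$.
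\end{proof}

Both theorems rest on the next three relations. Let $\ell$ be the number of visits that a job has completed by time $T$. Since $\log x\le x-1$, for good $\omega$
\begin{equation}\label{eq:key}
\sum_{l\le\ell}h(J_l)\le\sum_{l\le\ell}(J_l-1)+R_\ell^{-1}-1 .
\end{equation}
If $\ell=l<L$, then $T-\sigma_{l+1}\theta_{j_{l+1}}(T)\le t_l\le T$. So \eqref{eq:jac} gives, for a.e.\ good $\omega$,
\begin{equation}\label{eq:inside}
\int\ind{\ell<L}R_\ell^{-1}\,d\pi_\omega\le\sum_{l=1}^L\sigma_l\theta_{j_l}(T).
\end{equation}
Finally, $\{\theta_j>0\}\subset B_j$, and $\theta_j'=0$ a.e.\ on $\{\theta_j=0\}$. By Lemma \ref{lem:cal} and (F3), for bounded intervals $A\subset\II$,
\begin{equation}\label{eq:work}
\int\sum_{l:j_l=j}(1-J_l)\ind{t_l\in A}\,d\pi=\int_A\theta_j'r_j=\int_A\theta_j'(1-v_j).
\end{equation}
The same holds with $|1-J_l|$ and $|\theta_j'|$, so these integrals converge absolutely. Identity \eqref{eq:work} is where it matters that the waiting time is divided by the size, rather than by another function of it.

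\subsection{Stability}

In this subsection $\rho:=\max_j\rho_j<1$.

\begin{lemma}\label{lem:busy}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $\nu$, such that every fluid measure on every interval $[0,T]$ satisfies $|B|\le\eta T+C_\eta V$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and let $\mathcal D=\int_{\rm good}\sum_{l\le\ell}h(J_l)\,d\pi$. By \eqref{eq:inside}, and \eqref{eq:jac} with $l=L$ and $A=[0,T]$,
\[
\int_{\rm good}(R_\ell^{-1}-1)\,d\pi\le\sum_j\rho_j\theta_j(T).
\]
Since $\theta_j(t)-t/\eps$ is non-increasing and $\theta_j(0)=0$, we have $\theta_j'\le1/\eps$ and $\int_0^T\theta_j'\ge\theta_j(T)$. Apply \eqref{eq:work}, and use $1-J_l\le1$ for the jobs that are not good. This yields
\[
\int_{\rm good}\sum_{l\le\ell}(J_l-1)\,d\pi\le-\sum_j\theta_j(T)+\frac V\eps+Te(\eps),
\qquad e(\eps):=\int_{\rm not\ good}L\,d\nu .
\]
Adding the two bounds and using \eqref{eq:key}, we obtain
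\begin{equation}\label{eq:diss}
\mathcal D\le V/\eps+Te(\eps).
\end{equation}

Choose $\gamma>1$ with $\gamma\rho<1$. For $1\le p\le1/\eps$, let $\Omega_p$ be the set of $\omega$ with $|\omega|\le p$ and all $\sigma_l\ge1/p$. These itineraries are good. By (F3) and Lemma \ref{lem:cal},
\[
|B_j|\le V+\int\sum_{l:j_l=j}\sigma_l\ind{t_l\in B_j}\,d\pi .
\]
We split the integral into three parts. Itineraries outside $\Omega_p$ contribute at most $T\int_{\Omega_p^c}|\omega|\,d\nu$. Visits with $\omega\in\Omega_p$ and $R_l\le\gamma$ contribute at most $\gamma\rho_j|B_j|$, by \eqref{eq:jac}. Each remaining visit belongs to a job with $\sum_l\sigma_l\le p$ and $J_i>\gamma^{1/p}$ for some $i\le\ell$. Such jobs have total mass at most $\mathcal D/h(\gamma^{1/p})$. By \eqref{eq:diss},
\[
(1-\gamma\rho)|B_j|\le V+T\int_{\Omega_p^c}|\omega|\,d\nu+\frac{p}{h(\gamma^{1/p})}\Big(\frac V\eps+Te(\eps)\Big).
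\]
Since $e(\eps)\to0$ as $\eps\to0$, it remains to take $p$ large and then $\eps$ small.
\end{proof}

Lemma \ref{lem:busy} does not yet dispose of the old jobs, since a few of them may have very long routes. We shall use it on all time scales to show that the stations empty at a positive rate. The next lemma is the step from one scale to the next.

\begin{lemma}\label{lem:half}
There are $T_1,\delta>0$, and for each $m\in\mathbb N$ a number $\eta_m>0$, with the following property. Consider a sample path on $[u,u+nT_1]$ with $n\ge1/\eta_m$ and $\Delta(u,n,T_1)\le\eta_m$. Suppose that some visits are marked, including, for each job present at time $u$, all its unfinished visits after the next $m$. Let $U(t)$ be the unfinished work of the unmarked visits of the jobs present at time $t$.

If $U(u)\le n$ and the marked visits receive at most $\delta n$ service during the interval, then $U(u+nT_1)\le n/2$, and every station is empty at some time in the interval.
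\end{lemma}

\begin{proof}
Choose $T_1$ with $T_1/2-2C_{1/2}>2/(1-\rho)$. Then choose $\eta>0$ and $\delta\in(0,1]$ with $\kappa(\eta T_1+C_\eta\delta)<1/2$. If no $\eta_m$ exists, there is a typical sequence of counterexamples, with $u=0$. Apply Lemma \ref{lem:limit} to it, and note that $V\le1+\delta\le2$.

By Lemma \ref{lem:limit}(2), $r_j=\rho_j$ a.e.\ outside $B$. By Lemma \ref{lem:busy}, $[0,T_1]\setminus B$ has measure greater than $2/(1-\rho)$, whereas $\{\sum_jv_j\ge1-\rho\}$ has measure at most $2/(1-\rho)$. So there is $t_*\in(0,T_1)\setminus B$ with $I_j'(t_*)>0$ for all $j$.

Given a small $\zeta>0$, continuity lets us choose successively $t_*+\zeta=u_m>\dots>u_0>t_*$ with $I_j(u_{i-1})<I_j(u_i)$ for all $i,j$. For large $n$, every station is empty at some time in each interval $(nu_{i-1},nu_i)$. A job present at the start of such an interval completes a visit during it. Hence all unmarked visits of old jobs are finished by time $n(t_*+\zeta)$. As $\zeta$ is arbitrary, their unfinished work at time $nt_*$ is $o(n)$. So is that of the new jobs, because $t_*\notin B$.

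Now apply Lemma \ref{lem:limit} on $[nt_*,nT_1]$, regarding all jobs present at time $nt_*$ as old. The resulting fluid measure has $V\le\delta$. By Lemmas \ref{lem:limit}(3) and \ref{lem:busy},
\[
U(nT_1)\le\kappa(\eta T_1+C_\eta\delta)n+o(n)<n/2 .
\]
Both conclusions hold for large $n$ in a subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Apply the ergodic theorem to a countable convergence determining family of functions. It shows that, almost surely, $\Delta(u_n,n,T)\to0$ for all $T$ and all sequences $n\to\infty$, $u_n=O(n)$.

Put $\delta'=\delta/(2T_1)$, and choose $m$ with $\int\sum_{l>m}S_l\,d\nu\le\delta'/8$. Call a time $t$ \emph{regular} if
\[
\Delta(t-2kT_1,k,T_1)\le\eta_m\qquad\text{for all real }k\ge k_0 .
\]
Choose $k_0\ge1/\eta_m$ so that $0$ is regular with probability at least $7/8$. By the ergodic theorem, the regular times almost surely have density at least $7/8$ in both directions. Set
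\[
T_2=\max(8/\delta',\,16k_0T_1),\qquad T_0=2(T_2+C_{1/2})+1 .
\]
On the almost sure event just described, we claim that for all sequences $n\to\infty$, $u_n=O(n)$, and all states at the times $u_n$,
\begin{equation}\label{eq:claim}
Z(u_n)\le n\quad\Longrightarrow\quad Z(u_n+nT_0)=o(n).
\end{equation}
To prove this, move the time origin to $u_n$.

\emph{Step 1: the initial jobs leave by time $nT_2$.} Mark all visits of the initial jobs, and all visits of other jobs with index greater than $m$. Then $U(0)=0$. The marked visits receive at most
\[
n+\delta'nT_2/8+o(n)\le\delta'nT_2/4+o(n)
\]
service during $[0,nT_2]$. Call $t\in[4k_0T_1,nT_2]$ \emph{quiet} if it is regular and, for every $y\le t$, the marked visits receive at most $\delta'y$ service in $[t-y,t]$. By the one-sided Hardy--Littlewood maximal inequality, the second condition fails on a set of measure at most $nT_2/4+o(n)$. So for large $n$ the quiet times have measure at least $nT_2/2$.

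Let $t$ be quiet. Apply Lemma \ref{lem:half} on the consecutive intervals $[t-2kT_1,t-kT_1]$, with $k=t/(2T_1),\,t/(4T_1),\dots$, for as long as $k\ge k_0$. The first interval starts at $0$. The marked service in each is at most $2kT_1\delta'=\delta k$, and each application gives the bound on $U$ needed for the next. The last application shows that every station is empty at some time in $[t-4k_0T_1,t]$.

A maximal set of quiet times with gaps greater than $4k_0T_1$ has at least $nT_2/(16k_0T_1)\ge n$ points. It yields that many disjoint intervals, in each of which every remaining initial job completes a visit. An initial job has at most $n$ unfinished visits, so it leaves by time $nT_2$.

\emph{Step 2: the network drains.} Given any subsequence, apply Lemma \ref{lem:limit} on $[0,nT_0]$. Here $V\le1$, so Lemma \ref{lem:busy} gives a point $t_*\in(T_2,T_0)\setminus B$. By Step 1 and Lemma \ref{lem:limit}(2), $Z(nt_*)=o(n)$. A fluid measure obtained on $[nt_*,nT_0]$ then has $V=0$, and hence $|B|=0$ by Lemma \ref{lem:busy}. Lemma \ref{lem:limit}(3) proves \eqref{eq:claim}, and with it part 1.

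\emph{Step 3: backward iteration.} By \eqref{eq:claim}, there is a finite random $n_*$ such that, for all real $n\ge n_*$ and all states, $Z(-2nT_0)\le n$ implies $Z(-nT_0)\le n/2$. Starting from $n=u/(2T_0)$, halve $n$ until it is below $n_*$. This gives part 2 with
\[
Z^*=n_*+\sum_{-2n_*T_0<\tau_i\le0}|\omega_i| .
\]
The last assertion of the theorem follows by stationarity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A spread out renewal process with finite mean can be coupled to agree with its stationary version after a finite time \cite[Chapter VII]{As}. In particular the stationary marked streams are mixing, so their superposition is ergodic. Let $n=|x|$. All initial delays are at most $n$. Hence, with probability tending to one uniformly in $x$, the input agrees with a stationary input after time $2n$, and $Z(2n)\le(2+2\kappa)n$. Theorem \ref{thm:stab}(1) gives $Z(nT)/n\to0$ in probability, for $T=2+(2+2\kappa)T_0$.

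Now $Z(nT)$ is at most $n$ plus the sum of $|\omega_i|$ brought by undelayed streams in time $nT$. This sum, divided by $n$, converges in $L^1$, by the strong law, Wald's identity and the elementary renewal theorem. The last two also show that the residual interarrival times have mean $o(n)$. This proves \eqref{eq:drift}.

Choose $c$ such that $\E_x|X(T|x|)|\le|x|/2$ for $|x|>c$. By iteration, the mean hitting time of $\{|x|\le c\}$ is at most $2T|x|$. There is a fixed $t$ such that, from this set, the network is empty at time $t$ with probability bounded below. Indeed, it suffices that each stream brings one job of bounded work and then has a long gap. Also, $\E_x|X(t)|$ is bounded on this set. Repeated trials give the bound $C(1+|x|)$.

For Poisson input, the network regenerates whenever it becomes empty. The cycle length has a density and a finite mean, which gives the convergence.
\end{proof}

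\subsection{Critical fluid measures}

We next show that a critical fluid measure with an infinite past and bounded ratios is in equilibrium.

\begin{lemma}\label{lem:eq}
Let $\rho_j=1$ for all $j$ and $\int|\omega|^2d\nu<\infty$. Let $\pi$ be a fluid measure on $(-\infty,0]$ with $V=0$. Suppose that, for some $K$, a.e.\ visit with $t_{l-1}<0$ satisfies
\begin{equation}\label{eq:K}
t_l\wedge0-t_{l-1}\le K(1+\sigma_l).
\end{equation}
Then there is $\vartheta\in\R_+^d$ such that, $\pi$-a.e.\ and for every $l$,
\begin{equation}\label{eq:eq}
t_l\wedge0=\Big(t_0+\sum_{i\le l}\sigma_i\vartheta_{j_i}\Big)\wedge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the truncation can be removed.} By \eqref{eq:K}, $\theta_j^\eps$ is finite for $\eps>0$, and $t_L\wedge0-t_0\le K|\omega|$. Let $N(A)=\int\sum_{l\ge1}\ind{t_l\in A}d\pi$. The measure $N$ is absolutely continuous, and gives mass at most $C_0=\int L(1+K|\omega|)\,d\nu$ to each unit interval in $(-\infty,0]$. By \eqref{eq:work} and $J_l\ge0$,
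\[
\theta_j^\eps(t)\le\theta_j^\eps(u)+\int_u^t(\theta_j^\eps)'\le\theta_j^\eps(u)+N([u,t]),\qquad u<t\le0 .
\]
Letting $\eps\downarrow0$ gives $\theta_j^0(t)\le\theta_j^0(u)+N([u,t])$.

Each unit interval contains a point where $\theta_j^0\le K(1+C_0)$. This is clear if it has a point outside $B_j$. Otherwise $r_j=1$ a.e.\ on it, so by Lemma \ref{lem:cal} a positive mass of visits with $\sigma_l\ge1/C_0$ end in it, and (F2) and \eqref{eq:K} apply. Hence $\theta_j^0\le C_1:=K(1+C_0)+C_0$, and $\theta_j^0$ is the sum of a locally absolutely continuous function and a non-increasing function. From now on we take $\eps=0$, so that all itineraries are good. The singular decrease
\[
\chi(u)=\sum_j\Big(\int_u^0\theta_j'-\theta_j(0)+\theta_j(u)\Big)
\]
is non-negative and grows as $u$ decreases.

\emph{Step 2: the entropy inequality on $[u,0]$.} Let $\mathcal D(u)=\int_{\{t_0>u\}}\sum_{l\le\ell}h(J_l)\,d\pi$, and put
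\[
q(u,\omega)=\sum_l\sigma_l\inf\{\theta_{j_l}(t):\ u\le t\le(u+C_1|\omega|)\wedge0\}.
\]
A job with $u<t_0\le t_L\le0$ has $t_L\ge u+q(u,\omega)$. This is trivial if $t_L\ge u+C_1|\omega|$, and otherwise it follows from \eqref{eq:front}. By \eqref{eq:jac}, \eqref{eq:inside} and $\rho_j=1$,
\begin{gather*}
\int_{\{t_0>u\}}(R_\ell^{-1}-1)\,d\pi\le\sum_j\big(\theta_j(0)-\theta_j(u)\big)+e_1(u),\\
e_1(u):=\int\Big(\sum_l\sigma_l\theta_{j_l}(u)-|u|\wedge q(u,\omega)\Big)d\nu .
\end{gather*}
By \eqref{eq:work},
\begin{gather*}
\int_{\{t_0>u\}}\sum_{l\le\ell}(J_l-1)\,d\pi=-\sum_j\int_u^0\theta_j'+e_2(u),\\
e_2(u):=\int_{\{t_0\le u\}}\sum_l(1-J_l)\ind{u<t_l\le0}\,d\pi .
\end{gather*}
Together with \eqref{eq:key}, these give
\begin{equation}\label{eq:anc}
\mathcal D(u)+\chi(u)\le e_1(u)+e_2(u).
\end{equation}

\emph{Step 3: the errors vanish in the remote past.} We have $e_1\le C_1\kappa$ and, since $1-J_l\le1$, also $e_2\le K\int L|\omega|\,d\nu$. So $\mathcal D(-\infty)$ and $\chi(-\infty)$ are finite.

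Fix $A>0$. For each $\eta>0$ there is $c_\eta$ with $|x-1|\le\eta+c_\eta h(x)$, and $N([u,u+A])$ is bounded in $u$. Therefore
\[
\sum_j\int_u^{u+A}|\theta_j'|=\int\sum_l|1-J_l|\ind{u\le t_l\le u+A}\,d\pi\longrightarrow0\qquad(u\to-\infty).
\]
Also $\chi(u)-\chi(u+A)\to0$. Hence the oscillation of $\theta_j$ on $[u,u+A]$ tends to zero for every $A$, and $e_1(u)\to0$ by dominated convergence. Splitting $e_2$ according to whether $t_l\le u+A$ gives
\[
\limsup_{u\to-\infty}e_2(u)\le K\int L|\omega|\ind{K|\omega|>A}\,d\nu,
\]
which tends to zero as $A\to\infty$.

By \eqref{eq:anc}, $\mathcal D(-\infty)=\chi(-\infty)=0$. So $J_l=1$ a.e., $\theta_j'=0$ a.e., and each $\theta_j$ is a constant $\vartheta_j$. A visit completed by time $0$ lasts $\sigma_l\vartheta_{j_l}$, by \eqref{eq:front}. A visit in progress at time $0$ has lasted at most that long, by the definition of $\theta_j(0)$. This is \eqref{eq:eq}.
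\end{proof}

\subsection{The heavy traffic limit}

We follow the scheme of Bramson \cite{Br98} and Williams \cite{Wi98b}, in which fluid limits on short windows yield state space collapse. We use two known facts about a completely-$\mathcal S$ matrix $R$.

The first is the oscillation inequality \cite[Theorem 5.1]{Wi98a}. Suppose that $w=x+Ry\ge0$, that the paths are c\`adl\`ag, and that each $y_j$ is non-decreasing and increases only when $w_j=0$. Then on any interval the oscillations of $w$ and $y$ are at most a constant, depending only on $R$, times that of $x$.

The second is uniqueness \cite{TW}. Suppose in addition that $w,y$ are continuous and adapted, that $y(0)=0$, and that $x$ is a non-degenerate Brownian motion with drift, started at $0$, with respect to the same filtration. Then the law of $w$ is determined, and $w$ is the SRBM with these data.

\begin{proof}[Proof of Theorem \ref{thm:ht}]
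For $z\in\R^d\setminus\{0\}$,
\[
z^\top Mz=\frac12\int\Big[\Big(\sum_l\sigma_lz_{j_l}\Big)^2+\sum_l\sigma_l^2z_{j_l}^2\Big]d\nu>0 .
\]
So $M$ is invertible and $M^{-1}$ has a positive definite symmetric part. It is therefore a $P$-matrix, and hence completely-$\mathcal S$.

Let $nW_j^n(t)$ be the unfinished work for station $j$ of all jobs in the network at time $n^2t$. Let $nI_j^n(t)$ be the capacity of station $j$ left unused by then. We have
\[
W^n=F^n+I^n,\qquad F_j^n(t)=\frac1n\sum_{\tau_i\le n^2t}Y_j(\omega_i)-nt-\beta_jt .
\]
By the functional central limit theorem for renewal reward processes, $F^n$ converges to a Brownian motion $F$ with drift $-\beta$ and covariance $\Gamma$.

Fix $T$ and $K\ge1$. Let $\zeta_n$ be the minimum of $T$ and the first time at which $\max_j\theta_j^n\ge K$. Since $\theta^n$ has no upward jumps, it is bounded by $K$ on $[0,\zeta_n]$. So up to time $n^2\zeta_n$, no visit lasts longer than $nK(1+\sigma_l)$, and no job stays longer than $nK|\omega|$.

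\emph{Step 1: estimates on the input.} For bounded continuous $\varphi$, the centered sums of $|\omega_i|\varphi(\omega_i)$ over $\tau_i\le n^2t$, divided by $n$, converge to a continuous process. Their increments over windows of length $O(n)$ are therefore uniformly small. Hence, for every $A$,
\begin{equation}\label{eq:in1}
\sup_{0\le u\le n^2T}\Delta(u,n,A)\to0\quad\text{in probability}.
\end{equation}
To control large jobs, let
\[
H_n(y)=\sup_{t\le n^2T}\frac1n\sum_i|\omega_i|\ind{|\omega_i|>y,\ \tau_i\le t\le\tau_i+nK|\omega_i|}.
\]
We claim that, for every $\eta>0$,
\begin{equation}\label{eq:in2}
\lim_{y\to\infty}\limsup_n\PP(H_n(y)>\eta)=0 .
\end{equation}
It suffices to treat one stream. For a suitable constant $c$, with probability tending to one, every subinterval of $[0,n^2T]$ of length $\lambda$ contains at most $c(\lambda\vee n)$ arrivals. Put $y_i=|\omega_i|\ind{|\omega_i|>y}$ and $k_n=\lceil cn^2T\rceil$. On this event,
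\[
nH_n(y)\le\max_{k\le k_n}\sum_{i\le k_n}y_i\big(\ind{i\le k}-\ind{i+cnK|\omega_i|<k}\big).
\]
Each sum has mean at most $(1+cnK)\E y_1^2$. To bound the deviations from the means, symmetrize with independent random signs. Given the itineraries, each of the two indicators selects an initial segment of the indices, in an order that does not depend on $k$. By Doob's inequality, the expected maximal deviation is at most $8(k_n\E y_1^2)^{1/2}$. Since $\E y_1^2\to0$ as $y\to\infty$, this proves \eqref{eq:in2}.

\emph{Step 2: state space collapse.} We show that
\begin{equation}\label{eq:ssc}
\sup_{t\le\zeta_n}\Big(|W^n(t)-M\theta^n(t)|+\sum_j\mathrm{dist}\big(\xi_j^n(t),\theta_j^n(t)\nu_j\big)\Big)\to0\quad\text{in probability}.
\end{equation}
By passing to subsequences and using Skorokhod's representation, we may assume that \eqref{eq:in1} and $\lim_y\limsup_nH_n(y)=0$ hold pathwise. It is enough to prove that, for any times $s_n\le\zeta_n$, the expression in \eqref{eq:ssc} at $s_n$ tends to zero along a subsequence.

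Move the origin to $n^2s_n$, divide time by $n$, and switch off the input after the origin. As in Lemma \ref{lem:limit}, the weighted empirical measures of the job tuples converge along a subsequence, on every bounded range of $t_0$. The limit $\pi$ satisfies (F1), (F2) and \eqref{eq:K}. Jobs that entered before $-A'$ and are still present at $-A$ have $K|\omega|>A'-A$, so their scaled work is at most $H_n((A'-A)/K)$. Thus no service is lost to the remote past, and (F3) holds with $V=0$.

If $ns_n$ has a finite limit $u$, this describes only $t_0\ge-u$. In that case extend $\pi$ to $t_0<-u$ by jobs with $t_0=\dots=t_L$. All the properties persist, since $\rho_j=1$.

Lemma \ref{lem:eq} now gives a vector $\vartheta$. By \eqref{eq:eq}, the jobs that are on their $l$-th visit at time $0$ have itinerary measure $\sigma_l\vartheta_{j_l}\nu(d\omega)$. No $t_l$ has an atom at $0$, the jobs in service have work $o(n)$, and $H_n$ supplies uniform integrability. Using \eqref{eq:cal}, we get
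\[
\xi_j^n(s_n)\to\vartheta_j\nu_j,\qquad W^n(s_n)\to M\vartheta .
\]

It remains to show that $\theta_j^n(s_n)\to\vartheta_j$. The lower bound follows from \eqref{eq:eq} and $\nu_j(\eps_0,\infty)>0$. Suppose that $\theta_j^n(s_n)\ge\vartheta_j+3\eta$ infinitely often, for some $\eta>0$. The maximizing job is then at station $j$, with scaled ratio at least $\vartheta_j+2\eta$, throughout the scaled interval $[-\eta\eps_0,0]$. By \eqref{eq:eq}, for large $n$ some visit with scaled ratio below $\vartheta_j+\eta$ is selected in this interval. This contradicts the HRRN rule and proves \eqref{eq:ssc}.

\emph{Step 3: identification of the limit.} By \eqref{eq:ssc},
\[
\theta^n=M^{-1}F^n+\epsilon^n+M^{-1}I^n,\qquad\sup_{t\le\zeta_n}|\epsilon^n(t)|\to0\quad\text{in probability}.
\]
Moreover, $I_j^n$ increases only when $\theta_j^n=0$. The oscillation inequality on $[0,\zeta_n]$ gives $\lim_{K\to\infty}\limsup_n\PP(\zeta_n<T)=0$, so \eqref{eq:ssc} holds on all of $[0,T]$. A second application shows that $(\theta^n,F^n,I^n)$ is tight with continuous limits.

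Any limit satisfies $\theta=M^{-1}F+M^{-1}I\ge0$, with $I_j$ increasing only when $\theta_j=0$. The three processes up to time $t$ are determined by the jobs that entered by time $n^2t$. The later input depends on this past only through the residual interarrival times, which are $o(n)$ in probability. Hence the increments of $F$ after $t$ are independent of $(\theta,F,I)$ on $[0,t]$. By \cite{TW}, $\theta$ is the stated SRBM, and \eqref{eq:ssc} gives the joint convergence.
\end{proof}

\section{Examples}

\subsection*{Standard multiclass networks}
Consider finitely many classes, Markovian routing, and independent service times with mean $m_k$ in class $k$. Condition \eqref{eq:cal} holds if jobs declare their true sizes, and also if every class $k$ job declares $m_k$. In the second case the rule serves the class whose oldest job has the largest waiting time divided by $m_k$. Theorem \ref{thm:stab} and Corollary \ref{cor} apply to both versions. In particular, both stabilize the networks of \cite{RS} and \cite{Br94}. If $m_k$ is constant at each station, the second version is FIFO in a network of Kelly type.

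\subsection*{Packets that keep their length}
Suppose that a packet has the same random length on all links of its route, and that the link speeds differ. Its service times are then proportional to one another, and the usual independence assumptions fail. Theorem \ref{thm:stab} still applies. It also allows the route to depend on the length, and the packets to arrive in correlated bursts.

\subsection*{A product form in heavy traffic}
Take a standard multiclass network with Poisson input and exponential service times, and let jobs declare their class means. Then $\Gamma=\int YY^\top d\nu$. An exponential variable of mean $\sigma$ has second moment $2\sigma^2$, so $\Gamma=M+M^\top$. With $R=M^{-1}$, the SRBM of Theorem \ref{thm:ht} has covariance $R+R^\top$, and the skew symmetry condition of \cite{HW} holds. If all $\beta_j>0$, the stationary law of the SRBM is therefore that of independent exponential variables with rates $\beta_j$. The network need not be of Kelly type.

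\subsection*{A single queue}
For one station without feedback and with $\sigma=S$, we have $M=\E S^2/\E S$. The limiting queue length is thus $\E S/\E S^2$ times the limiting workload. Under processor sharing the factor is $2\E S/\E S^2$, as shown in \cite{Gr} under stronger moment conditions. In heavy traffic, HRRN holds half as many jobs as processor sharing, without preempting any of them.

\end{document}
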